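\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tr}{\operatorname{tr}}

\title{Same Data, Different Weights: An Exact Chaos Threshold\\
for High-Dimensional SGD with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can be pictured as Brownian motion in a fixed
potential or as deterministic motion in a fluctuating landscape. The two pictures
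can agree about one run and disagree about two runs that receive the same samples.
We solve the two-run problem for online SGD on smooth networks with isotropic
Gaussian inputs of dimension $d\to\infty$, a first layer of fixed width $k$, upper
layers of fixed size, and learning rate $\alpha/d$. At a stationary state where the
gradient is nonlinear in every direction, two runs in general position merge if and
only if the top eigenvalue $\mu$ of an explicit operator on $k\times k$ matrices is
at most zero. Otherwise their overlap tends to a limit that does not depend on how
close they started. For one unit, this limit is the extinction probability of a
branching process whose offspring law is the Hermite spectrum of the gradient. In
the corresponding Langevin model the runs always merge. If the loss is even in the
preactivations, the runs become orthogonal at every learning rate, provided their
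trajectories stay bounded, nondegenerate and nonlinear. Finally, at a stable
stationary state with $\mu>0$ and irreducible sample Hessians, changing one typical
weight by as little as $e^{-d^p}$ leads to exponential separation and to the same
limiting overlap.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is a deterministic algorithm once the order of the
data is fixed. Fixing that order does not make training reproducible. Changing one
bit of the initial weights can produce about as much variability as changing the
random seed \cite{summers}, and very small perturbations can send two otherwise
identical runs far apart \cite{kwok}.

Ignashin et al.\ \cite{ignashin} argue that SGD should be understood as
deterministic motion in a fluctuating loss landscape, rather than as Brownian motion
in a fixed potential. Near a critical point they find confined motion in sharp
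directions and spreading along valleys, and they describe the motion in flat
directions as chaotic. Their analysis, however, concerns the distribution of a
single run. That distribution cannot reveal whether the dynamics is chaotic. Nor can
it separate the two pictures when a random force reproduces the same statistics.

Two runs with the same samples do separate them. A random force gives both runs the
same kick. A random landscape gives them kicks that depend on where they are. This
raises three questions. When do the runs merge? When they do not, how much do they
have in common at the end? Does the answer depend on the size of the initial
perturbation?

We answer these questions for online SGD on smooth networks with isotropic Gaussian
inputs, in the limit of large input dimension at fixed width. The learning rate is
on the scale at which sampling noise has an effect of order one.

\paragraph{Contributions.}
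\begin{itemize}
\item \textbf{An exact threshold and the final overlap.} At a nonlinear stationary
state, the sign of one eigenvalue $\mu$ decides whether the runs merge. All pairs of
runs in general position reach the same overlap, which is the least solution of an
explicit matrix equation (Theorem~\ref{thm:main}).

\item \textbf{Chaos at every learning rate for even losses.} If the loss is even in
the first-layer preactivations, the largest correlation between the runs never
increases. It decays exponentially along trajectories that stay in a compact set of
nondegenerate, nonlinear states (Theorem~\ref{thm:even}). No stationary state is
needed.

\item \textbf{Microscopic perturbations.} At a stable nonlinear stationary state we
bound the growth rate of arbitrarily small perturbations over polynomially long
times. If $\mu>0$ and the sample Hessians are irreducible, a change in one typical
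weight leads to the overlap of Theorem~\ref{thm:main} in logarithmic time
(Theorem~\ref{thm:micro}).

\item \textbf{Chaos in valleys of minima.} In a nondegenerate valley, a nonzero
explicit constant decides the behavior for all small learning rates
(Corollary~\ref{cor:valley}). For a nonlinear autoencoder, SGD is chaotic next to
the global minima, while the Langevin model synchronizes.
\end{itemize}

\section{Related Work}

\paragraph{Langevin models and finite-step corrections.}
Langevin models replace sampling noise by a Gaussian force \cite{mandt}. Finite-step
corrections to the moment equations are studied in \cite{ignashin,schmid}. Gess,
Kassing and Konarovskyi \cite{gess} observed that the usual diffusion approximation
does not capture the joint motion of several runs, and constructed a stochastic flow
that does so on finite time intervals.

\paragraph{Stability of SGD.}
Runs with shared samples underlie algorithmic stability, where nonconvex losses lead
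to upper bounds on their separation \cite{hardt}. Mean-square stability \cite{wu}
and Lyapunov exponents \cite{chemnitz} determine whether SGD can stay at an
interpolating minimum. In our setting each run keeps moving in a statistically
stationary state, and the instability concerns the difference between runs.

\paragraph{High-dimensional online learning.}
Closed equations for order parameters go back to \cite{saad} and are proved in
\cite{goldt,benarous}. Overlaps between perceptrons trained on the same examples are
computed in \cite{miyoshi}. Proposition~\ref{prop:ode} applies this established
method to a pair of runs.

\paragraph{Chaos in random fields and random networks.}
Lyapunov exponents of isotropic Brownian flows are known in Euclidean space
\cite{lejan,baxendale} and on spheres \cite{raimond}. The spherical case corresponds
to a single normalized unit at infinitesimal learning rate. Stability of the
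overlap of two replicas is the classical test for chaos in random networks
\cite{sompolinsky,molgedey,poole}. Liang and Tran-Bach \cite{liang} connect Hermite
coefficients to branching processes in the study of deep kernels. Our treatment of
one unit draws on these ideas.

\paragraph{Positioning of this work.}
The new results concern trained networks with any fixed number of interacting units.
The overlap is then a matrix that need not be symmetric or commute with the
curvature. We determine its long-time limit for every initial value in general
position. We also control perturbations far below the $d^{-1/2}$ resolution of the
usual order-parameter limit.

\section{Setup and Problem Formulation}

\paragraph{Online SGD.}
The parameters are $w=(W,\theta)$, with $W\in\R^{k\times d}$ and $\theta\in\R^m$.
The integers $k,m$ are fixed and $d\to\infty$. A sample is a pair $(x,\omega)$, where
$x\sim\mathcal N(0,I_d)$ is independent of $\omega$ and the law of $\omega$ does not
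depend on $d$. Its loss is
\begin{equation}\label{eq:loss}
L(w)=\ell(z,\varphi;\omega),\qquad z=Wx,\qquad
\varphi=(Q,\theta),\qquad Q=WW^\top .
\end{equation}
Each step uses a fresh sample:
\begin{equation}\label{eq:sgd}
w_{n+1}=w_n-\eta\nabla L_n(w_n),\qquad \eta=\alpha/d,\qquad t=\eta n .
\end{equation}
Here $\alpha>0$ is fixed. Throughout, $\ell$ is smooth in $(z,\varphi)$. For
$\varphi$ in any compact set, $\ell$ and each of its derivatives are bounded by a
polynomial in $|z|$ times a function of $\omega$ with finite moments of all orders.

The vector $\theta$ contains biases and upper layers. Dependence on $Q$ allows
weight decay and tied weights. Labels may depend on finitely many additional input
coordinates: put these coordinates and the label noise in $\omega$, and put the
weights attached to them in $\theta$. Then $W$ is the part of the first layer
orthogonal to the teacher.

\paragraph{Curvature and noise.}
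Write $g=\nabla_z\ell$, $H=\nabla_z^2\ell$ and $A=2\nabla_Q\ell$, so that
$\nabla_WL=gx^\top+AW$. Averaging over $\omega$ and $z\sim\mathcal N(0,Q)$, define
\[
F(\varphi)=\E\ell,\qquad B(\varphi)=\E[H+A]=2\nabla_QF,\qquad
D(\varphi)=\E[gg^\top].
\]
The function $F$ is the population loss. The symmetric matrix $B$ is its curvature
in directions orthogonal to the rows of $W$.

\paragraph{Hermite spectrum of the landscape.}
For fixed $\omega$, expand $g=\sum_{j\ge0}g_j$ into Hermite components of degree $j$
in $z$. Put
\begin{equation}\label{eq:hermite}
D_j=\E[g_jg_j^\top],\qquad N=\sum_{j\ge2}D_j .
\end{equation}
Then $D=\sum_jD_j$ and $\E[HQH]=\sum_jjD_j$. Degree zero is a random force, and
degree one is a random quadratic potential. For $Q\succ0$ let
\[
\nu(\varphi)=\lambda_{\min}\big(Q^{-1/2}NQ^{-1/2}\big).
\]
We call $\varphi$ \emph{nonlinear} if $N\succ0$. Equivalently, there is no $v\ne0$
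for which $v^\top g$ is almost surely affine in $z$.

\paragraph{Two runs.}
A second run $w'_n$ uses the same samples. Primes denote its quantities. The overlap
and the largest canonical correlation are
\[
R=WW'^\top,\qquad \rho=\big\|Q^{-1/2}RQ'^{-1/2}\big\|_{\rm op}\in[0,1].
\]
Thus $\rho$ is the cosine of the smallest angle between the row spaces. The runs are
in \emph{general position} if $\rho<1$. They can be in general position while
arbitrarily close.

\section{Main Theoretical Results and Analysis}

\paragraph{Equations for two runs.}
\begin{proposition}[Two-run limit]\label{prop:ode}
Suppose $(\varphi_0,\varphi'_0,R_0)$ converges as $d\to\infty$. On every compact time
interval on which the solution exists, $(\varphi_n,\varphi_n',R_n)$ converges
uniformly in probability to the solution of the following system. Both $\varphi$ and
$\varphi'$ satisfy
\begin{equation}\label{eq:one}
\dot Q=-BQ-QB+\alpha D,\qquad \dot\theta=-\nabla_\theta F,
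\end{equation}
and
\begin{equation}\label{eq:two}
\dot R=-BR-RB'+\alpha\,\E\big[g(z,\varphi;\omega)\,g(z',\varphi';\omega)^\top\big].
\end{equation}
Here $(z,z')$ is centered Gaussian, with covariances $Q,Q'$ and $\E[zz'^\top]=R$.
\end{proposition}

The proof is in Appendix~\ref{app:limit}.

A \emph{stationary state} is an equilibrium $\varphi_*$ of \eqref{eq:one} with
$Q\succ0$. It is \emph{stable} if all eigenvalues of the Jacobian $J$ of
\eqref{eq:one} have negative real part. The weights keep moving in such a state,
since \eqref{eq:one} constrains only finitely many statistics.

When $\varphi=\varphi'=\varphi_*$, write $K(R)$ for the expectation in
\eqref{eq:two}. The overlap equation becomes
\begin{equation}\label{eq:overlap}
\dot R=\cF(R):=\alpha K(R)-BR-RB .
\end{equation}
Identical runs correspond to the equilibrium $R=Q$. Define
\begin{equation}\label{eq:L}
\cL(Y)=\alpha\,\E[HYH]-BY-YB,\qquad Y\in\R^{k\times k}.
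\end{equation}
This operator is self-adjoint for the Frobenius inner product. Let $\mu$ be its
largest eigenvalue.

\paragraph{Main result at a stationary state.}
\begin{theorem}[Threshold and final overlap]\label{thm:main}
Let $\varphi_*$ be a nonlinear stationary state. The equation
$BR+RB=\alpha K(R)$ has a least solution $R_*$ among symmetric matrices with
$0\preceq R\preceq Q$. Moreover:
\begin{enumerate}
\item[(a)] Every solution of \eqref{eq:overlap} with $\rho_0<1$ converges to $R_*$.
For each $r<1$, convergence is uniform over $\rho_0\le r$.
\item[(b)] $R_*=Q$ if and only if $\mu\le0$.
\item[(c)] $R_*=0$ if and only if $D_0=0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Letting first
$d\to\infty$ and then $t\to\infty$, it gives
\[
\|W-W'\|_F^2\longrightarrow 2\tr(Q-R_*).
\]
For $\mu>0$ this limit is positive. It is the same for two nearby starting points as
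for two orthogonal ones.

\paragraph{Implications of Theorem~\ref{thm:main}.}
\begin{itemize}
\item \textbf{Competition between degrees.} Stationarity and \eqref{eq:hermite} give
\begin{equation}\label{eq:LQ}
\cL(Q)=\alpha\sum_{j\ge0}(j-1)D_j .
\end{equation}
The random force promotes merging, the quadratic part is neutral, and every higher
degree promotes separation. If $\ell$ is quadratic in $z$, then $\cL(Q)\preceq0$,
which forces $\mu\le0$ by Lemma~\ref{lem:perron}.

\item \textbf{A branching process.} For $k=1$, the normalized overlap $s=R/Q$ obeys
\[
\dot s=2B\Big(\sum_j\frac{D_j}{D}s^j-s\Big).
\]
This is the generating-function equation of a continuous-time branching process with
offspring probabilities $D_j/D$ \cite{athreya}. Hence $R_*/Q$ is its extinction
probability. The runs fail to merge exactly when the process is supercritical, that
is, when
\[
Q\,\E[(\partial_z^2\ell)^2]>\E[(\partial_z\ell)^2].
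\]

\item \textbf{Off-diagonal Hessian fluctuations.} For $k=1$, each off-diagonal entry
of the sample Hessian, in directions orthogonal to $W$, has variance
$\Gamma=\E H^2$. Thus $\mu=\eta d\,\Gamma-2B$. The positive term comes from the
entries that are dropped in the diagonal approximation of \cite{ignashin}.
\end{itemize}

\paragraph{Mismatch with Langevin dynamics.}
Consider the Langevin model
\[
W_{n+1}=W_n-\eta\big(BW_n+D^{1/2}\Xi_n\big),\qquad
\theta_{n+1}=\theta_n-\eta\nabla_\theta F,
\]
where $\Xi_n$ has independent standard Gaussian entries. The calculation in
Appendix~\ref{app:limit} gives the same one-run equation \eqref{eq:one}. At a
nonlinear stationary state, $BQ+QB=\alpha D\succ0$, and testing on eigenvectors of
$B$ shows that $B\succ0$. The same calculation gives the first and last rows of this
table.
\begin{center}
\begin{tabular}{lll}
Pair of runs & Overlap equation & Limit for $\rho_0<1$\\ \hline
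Langevin, same noise & $\dot R=\alpha D-BR-RB$ & $Q$\\
SGD, same samples & $\dot R=\alpha K(R)-BR-RB$ & $R_*$\\
SGD, independent samples & $\dot R=-BR-RB$ & $0$
\end{tabular}
\end{center}
The Langevin model therefore predicts merging at every such state.

\paragraph{Toy example.}
Take $k=1$, $\lambda>0$, a uniform phase $\omega$, and
\[
L(W)=\cos(Wx+\omega)+\tfrac{\lambda}{2}|W|^2 .
\]
The population loss is $\lambda|W|^2/2$, and the gradient noise covariance is exactly
$I_d/2$. The Langevin model is an Ornstein--Uhlenbeck process. For SGD,
\[
Q=\frac{\alpha}{4\lambda},\qquad \mu=\frac\alpha2-2\lambda,\qquad
K(R)=\tfrac12e^{-(Q-R)} .
\]
The runs merge exactly when $\eta d\le4\lambda$. Otherwise $R_*/Q$ is the root in
$(0,1)$ of $s=e^{-Q(1-s)}$. So SGD can be chaotic even with a strongly convex
population loss and a constant noise covariance.

\paragraph{Even losses.}
If $\ell$ is even in $z$, then $g$ is odd and $D_0=0$. The next result applies
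throughout training.

\begin{theorem}[Decorrelation at every learning rate]\label{thm:even}
Let $\alpha>0$. Consider a solution of \eqref{eq:one}--\eqref{eq:two} with
$Q_0,Q'_0\succ0$ and $\rho_0<1$. Suppose $D_0=0$ along both runs. Then
\begin{equation}\label{eq:logit}
\frac{\rho_t}{1-\rho_t}\le\frac{\rho_0}{1-\rho_0}
\exp\Big(-\frac\alpha2\int_0^t\big(\nu(\varphi_s)+\nu(\varphi'_s)\big)\,ds\Big).
\end{equation}
In particular, if both runs eventually stay in a compact set on which $Q\succ0$ and
$N\succ0$, then $\rho_t\to0$ exponentially.
\end{theorem}

The proof is in Appendix~\ref{app:even}. While $\rho_t$ is close to one,
\eqref{eq:logit} forces exponential growth of $1-\rho_t$. At late times it forces
exponential decay of $\rho_t$.

\paragraph{Microscopic perturbations.}
The preceding results keep the initial distance fixed as $d\to\infty$. We now allow
it to vanish at any rate. Put
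\[
\delta_n^2=\|W_n'-W_n\|_F^2+|\theta'_n-\theta_n|^2 .
\]
The initial perturbation is \emph{transverse} if
$\|(W_0'-W_0)(I-\Pi)\|_F^2\ge\delta_0^2/2$, where $\Pi$ is the orthogonal projection
onto the row space of $W_0$. Since $\tr\Pi=k$, a change in a single entry of $W_0$ is
transverse unless the entry lies in one of at most $2k$ columns.

A stationary state is \emph{irreducible} if no subspace other than $\{0\}$ and
$\R^k$ is almost surely invariant under $H$. This is automatic for $k=1$. Let $\beta$
be the largest real part among the eigenvalues of $J$ and of the restriction of
$\cL$ to antisymmetric matrices. Put $\Lambda=\max(\mu/2,\beta)$. At a stable state,
$\mu<0$ implies $\Lambda<0$, and $\mu>0$ implies $\mu/2\le\Lambda\le\mu$.

\begin{theorem}[Growth of arbitrarily small perturbations]\label{thm:micro}
Let $\varphi_*$ be a stable nonlinear stationary state, and fix $p,\varepsilon>0$.
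Suppose $\varphi_0\to\varphi_*$ and $0<\delta_0\to0$ as $d\to\infty$. There are
constants $r,C>0$ such that the following hold with probability tending to one,
simultaneously for all $t=\eta n\le d^p$.
\begin{enumerate}
\item[(a)] Until the distance first reaches $r$,
$\delta_n\le C\delta_0e^{(\Lambda+\varepsilon)t}$.
\item[(b)] Suppose the perturbation is transverse and $\cL(Y)\succeq2\kappa Y$ for
some $Y\succ0$ and $\kappa>0$. Until the distance first reaches $r$,
\[
\delta_n\ge C^{-1}\delta_0e^{(\kappa-\varepsilon)t}.
\]
If $D_0=0$, one may take $\kappa=\alpha\nu/2$. If the state is irreducible and
$\mu>0$, one may take $\kappa=\mu/2$.
\item[(c)] Suppose the perturbation is transverse, the state is irreducible, and
$\mu>0$. Then
\[
\|R_n-R_*\|\le\varepsilon\qquad\text{whenever}\qquad
t\ge\Big(\frac2\mu+\varepsilon\Big)\log\frac1{\delta_0}+C .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:micro} is proved in Appendix~\ref{app:micro}. For an irreducible
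state with $\mu>0$ and $\beta\le\mu/2$, the bounds match and the separation rate is
exactly $\mu/2$. This always applies when $k=1$ and $\mu>0$. Since $p$ is arbitrary,
part (c) covers perturbations as small as $e^{-d^q}$ for any fixed $q$.

\paragraph{Motion along a valley.}
Let $\varphi^0=(Q^0,\theta^0)$ be a local minimum of $F$ with $Q^0\succ0$. The
parameters with $WW^\top=Q^0$ and $\theta=\theta^0$ form a valley of minima of
dimension $kd-k(k+1)/2$.

\begin{corollary}[Chaotic and synchronizing valleys]\label{cor:valley}
Suppose $\nabla^2F(\varphi^0)\succ0$ and $\varphi^0$ is nonlinear. For all small
$\alpha$ there is a stable nonlinear stationary state $\varphi_*=\varphi^0+O(\alpha)$,
and
\[
\mu=\alpha\mu^0+O(\alpha^2).
\]
Here $\mu^0$ is the top eigenvalue of $Y\mapsto\E[HYH]-\widehat BY-Y\widehat B$,
where $\widehat BQ^0+Q^0\widehat B=D$ and all averages are taken at $\varphi^0$. If
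$\ell$ is even in $z$, then $\mu^0\ge\nu(\varphi^0)>0$.
\end{corollary}

The proof is in Appendix~\ref{app:valley}.

\section{Example: A Nonlinear Autoencoder}\label{sec:auto}

\paragraph{Setup.}
Let $\sigma(z)=\operatorname{erf}(z/\sqrt2)$, applied coordinatewise, and train with
the reconstruction loss $\frac12|x-W^\top\sigma(Wx)|^2$. Up to a term independent of
$W$, this has the form \eqref{eq:loss}, with the even function
\[
\ell=-z^\top\sigma(z)+\tfrac12\sigma(z)^\top Q\,\sigma(z).
\]

\paragraph{Results.}
For every $k$, the function $F$ has a unique global minimum $Q^0=qI$, and it
satisfies the hypotheses of Corollary~\ref{cor:valley}
(Appendix~\ref{app:valley}). Fix any sufficiently small $\alpha$. By
Theorem~\ref{thm:micro}(b), arbitrarily small transverse perturbations of the
stationary state grow exponentially. By Theorem~\ref{thm:even}, two runs that start
in general position in its basin become orthogonal.

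\paragraph{Discussion.}
Both runs have nearly optimal loss, yet sharing all their data leaves them with the
same limiting overlap as using independent data. Their midpoint has limiting Gram
matrix $Q_*/2$. It therefore has strictly larger loss for small $\alpha$, so the
segment joining the runs crosses a loss barrier. The Langevin model predicts instead
that the runs coincide.

\section{Limitations}

The inputs are isotropic and Gaussian, the samples are fresh, and the width is fixed
as $d\to\infty$. We do not treat finite datasets, anisotropic inputs or nonsmooth
activations. Evenness is a restriction, and it generally fails once a supervised
network is correlated with its teacher. Theorems~\ref{thm:main} and~\ref{thm:micro}
apply in that case whenever a stationary state with the stated properties exists.
We do not prove that training always reaches one.

Theorem~\ref{thm:micro} holds for polynomially long times. It does not identify the
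infinite-time Lyapunov exponent at fixed $d$, and it does not determine the
microscopic behavior at $\mu=0$. For reducible states, or when $\beta>\mu/2$, its
upper and lower rates need not coincide. We report no numerical experiments.

\section{Conclusion}

In this high-dimensional setting, SGD and its Langevin model obey the same one-run
equations but can behave in opposite ways on two runs. The difference is governed by
the Hermite spectrum of the fluctuating landscape. Its force component brings the
runs together and its nonlinear components separate them. Their balance gives an
exact threshold and determines how much of the final state is fixed by the data
order.

\appendix

\section{The two-run equations}\label{app:limit}

We use the following standard Gaussian facts \cite{janson}. Let
$y\sim\mathcal N(0,\Sigma)$, and let $f,f'$ be smooth with polynomially bounded
derivatives.
\begin{itemize}
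\item Integration by parts gives $\E[f(y)y]=\Sigma\,\E\nabla f$ and
$\nabla_\Sigma\E f(y)=\frac12\E\nabla^2f$. In particular, Gaussian averages are
locally Lipschitz on the closed cone $\Sigma\succeq0$.
\item The Hermite components satisfy
$\E[\nabla f^\top\Sigma\nabla f]=\sum_jj\|f_j\|_2^2$.
\item If $(y,y')$ is jointly Gaussian with largest canonical correlation $\rho$, then
$|\E f(y)f'(y')|\le\sum_j\rho^j\|f_j\|_2\|f'_j\|_2$. If both covariances are $\Sigma$
and the cross-covariance is $s\Sigma$, then Mehler's formula gives
$\E f(y)f(y')=\sum_js^j\|f_j\|_2^2$.
\end{itemize}

We prove a version of Proposition~\ref{prop:ode} that is uniform in the scale of the
perturbation. Fix $\delta\in(0,1]$ and set
\[
V=\frac{W'-W}\delta,\quad \tau=\frac{\theta'-\theta}\delta,\quad
\bW=\begin{pmatrix}W\\V\end{pmatrix},\quad
\bG=\bW\bW^\top=\begin{pmatrix}Q&P^\top\\P&S\end{pmatrix}.
\]
Write $\bz=\bW x=(z,\zeta)$ and $X=(\bG,\theta,\tau)$. Then $z'=z+\delta\zeta$ and
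$\varphi'=\varphi+\delta(P+P^\top+\delta S,\tau)$. Define
\[
\bg=\begin{pmatrix}g\\(g'-g)/\delta\end{pmatrix},\quad
\bA=\begin{pmatrix}A&0\\(A'-A)/\delta&A'\end{pmatrix},\quad
\bB=\begin{pmatrix}B&0\\(B'-B)/\delta&B'\end{pmatrix}.
\]
Each difference quotient is an average of derivatives along a segment. It therefore
extends smoothly to $\delta=0$, with the same type of bounds as $\ell$. Consider
\begin{equation}\label{eq:scaled}
\dot\bG=-\bB\bG-\bG\bB^\top+\alpha\E[\bg\bg^\top],\qquad
\dot\theta=-\nabla_\theta F,\qquad
\dot\tau=-\frac{\nabla_\theta F'-\nabla_\theta F}{\delta}.
\end{equation}
The right side is locally Lipschitz in $(X,\delta)$ for $\bG\succeq0$ and
$0\le\delta\le1$. To construct solutions, extend the coefficients by projecting
$\bG$ onto the cone. Variation of constants shows that the solution stays in the
cone, because $\E[\bg\bg^\top]\succeq0$.

\begin{lemma}\label{lem:lln}
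Fix $T,q>0$ and a bounded set. Suppose the solution $X(t)$ of \eqref{eq:scaled}
started at $X_0$ stays in that set for $t\le T$. For all large $d$, uniformly in the
initial parameters and in $\delta\in(0,1]$,
\[
\mathbb P\Big(\max_{\eta n\le T}|X_n-X(\eta n)|>d^{-1/4}\Big)\le d^{-q}.
\]
\end{lemma}

\begin{proof}
Stop the process when it first moves a distance one from the set. One step replaces
$\bW$ by $\bW-\eta(\bg x^\top+\bA\bW)$. The increment of $\bG$ is therefore
\[
-\eta\big(\bg\bz^\top+\bz\bg^\top+\bA\bG+\bG\bA^\top\big)
+\eta^2|x|^2\bg\bg^\top+O(\eta^2),
\]
where the remainder is bounded in every conditional $L^a$ norm. In each such norm,
$\eta|x|^2=\alpha+O(d^{-1/2})$. Integration by parts, applied to each run, gives
$\E[\bg\bz^\top+\bA\bG]=\bB\bG$.

Thus the increments of $X$ have conditional $L^a$ norm $O(\eta)$. Their conditional
mean is $\eta$ times the right side of \eqref{eq:scaled}, up to $O(\eta d^{-1/2})$.
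Burkholder's inequality bounds the maximum of the martingale part over $T/\eta$
steps by $O(d^{-1/2})$ in $L^a$. Gronwall's inequality gives the same bound for the
error. Apply Markov's inequality with $a$ large. On the resulting event the process
has not been stopped.
\end{proof}

Taking $\delta=1$ and returning to the coordinates $(W,W')$ proves
Proposition~\ref{prop:ode}.

\section{The threshold and the final overlap}\label{app:main}

\subsection{Positivity of the linear operator}

\begin{lemma}\label{lem:perron}
The semigroup $e^{t\cL}$ preserves positive semidefinite matrices. There is a nonzero
real $Y\succeq0$ with $\cL Y=\mu Y$, and its range is almost surely invariant under
$H$. At an irreducible state, $Y\succ0$, and $e^{t\cL}S\succ0$ for all $t>0$ and all
nonzero real $S\succeq0$.
\end{lemma}

\begin{proof}
Let $H_1,H_2,\dots$ be independent copies of $H$. The Dyson expansion is
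\[
e^{t\cL}S=\sum_{j\ge0}\alpha^j\int_{s_0+\dots+s_j=t}\E[USU^\top]\,ds,\qquad
U=e^{-s_0B}H_1e^{-s_1B}\cdots H_je^{-s_jB},
\]
with all $s_i\ge0$. This proves positivity, also on complex Hermitian matrices.

By self-adjointness, $e^{t(\cL-\mu)}I$ converges to a real $Y\succeq0$ with
$\cL Y=\mu Y$. Every Hermitian matrix lies between two multiples of $I$. If $Y$ were
zero, $e^{t(\cL-\mu)}$ would tend to zero on all matrices, contrary to the definition
of $\mu$.

For $v\in\ker Y$ we have $0=v^\top\cL(Y)v=\alpha\E|Y^{1/2}Hv|^2$. So $H$ preserves
$\ker Y$ and, being symmetric, the range of $Y$. Irreducibility then gives
$Y\succ0$.

Finally, suppose $v\neq0$ and $v^\top(e^{t\cL}S)v=0$. Every term of the expansion
vanishes. By continuity we may take $s_0=t$, which gives
$S^{1/2}H_j\cdots H_1e^{-tB}v=0$ for all $j\ge0$ and all $H_i$ in the support of the
law of $H$. The vectors $H_j\cdots H_1e^{-tB}v$ span a nonzero invariant subspace.
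At an irreducible state it is $\R^k$, so $S=0$.
\end{proof}

\subsection{Comparison for nonsymmetric overlaps}

Call a triple $(R^-,R^+,R)$ \emph{ordered} if $R^\pm$ are symmetric,
$R^-\succeq0$, $R^+\preceq Q$, and
\begin{equation}\label{eq:block}
\begin{pmatrix}R^+-R^-&R-R^-\\R^\top-R^-&R^+-R^-\end{pmatrix}\succeq0 .
\end{equation}

\begin{lemma}\label{lem:order}
The flow of \eqref{eq:overlap} preserves ordered triples. Suppose also that
$0\preceq U_t\preceq Q$, $\dot U_t\succeq\cF(U_t)$ and $0\preceq R_0\preceq U_0$.
Then the solution from $R_0$ satisfies $R_t\preceq U_t$.
\end{lemma}

\begin{proof}
Take an ordered triple. Let $y\sim\mathcal N(0,R^-)$, and let $(\zeta,\zeta')$ be an
independent centered Gaussian vector with covariance \eqref{eq:block}. Let $\bar g$
be the convolution of $g$ with $\mathcal N(0,Q-R^+)$. Then
\begin{align*}
K(R)&=\E\big[\bar g(y+\zeta)\bar g(y+\zeta')^\top\big],\\
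K(R^+)&=\E\big[\bar g(y+\zeta)\bar g(y+\zeta)^\top\big],\\
K(R^-)&=\E[bb^\top],\qquad b=\E[\bar g(y+\zeta)\mid y,\omega].
\end{align*}
Apply $K$ to each member of the triple and form the block matrix \eqref{eq:block}.
The result is the expected conditional covariance of
$(\bar g(y+\zeta),\bar g(y+\zeta'))$ given $(y,\omega)$. It is therefore positive
semidefinite. Taking $R=R^+$ shows that $K$ is monotone on $0\preceq R\preceq Q$, with
$0\preceq K(R)\preceq D$ there.

The solution of \eqref{eq:overlap} is the limit of iterating the map on paths
\[
(\mathcal TR)_t=e^{-tB}R_0e^{-tB}
+\alpha\int_0^te^{-(t-s)B}K(R_s)e^{-(t-s)B}\,ds ,
\]
since $K$ is Lipschitz. The constant path $Q$ is fixed when $R_0=Q$. Hence thisiteration preserves paths of ordered triples, which proves the first claim. For the
second, $U\succeq\mathcal TU\succeq\mathcal T^2U\succeq\cdots$, and the iterates
converge to $R$.
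\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The least equilibrium.}
Let $R^-_t$ start from zero. Since $R^-_h\succeq R^-_0$, comparison gives
$R^-_{t+h}\succeq R^-_t$. Thus $R_t^-$ increases to an equilibrium $R_*\preceq Q$.
Comparison also places it below every equilibrium between $0$ and $Q$. Since
$K(0)=D_0$, part (c) follows.

\paragraph{Strict convexity between $R_*$ and $Q$.}
Put $Z=Q-R_*$. Write $z=y+\zeta$, with independent $y\sim\mathcal N(0,R_*)$ and
$\zeta\sim\mathcal N(0,Z)$. Expand $g(y+\zeta)$ into Hermite components in $\zeta$.
Let $M_j\succeq0$ be the second-moment matrix of the degree-$j$ component, averaged
over $(y,\omega)$. Then
\[
K(R_*+sZ)=\sum_js^jM_j\quad(0\le s\le1),\qquad \E[HZH]=\sum_jjM_j .
\]
Both $R_*$ and $Q$ are equilibria, so
\begin{equation}\label{eq:BZ}
BZ+ZB=\alpha\sum_{j\ge1}M_j .
\end{equation}
With $M=\sum_{j\ge2}M_j$, it follows that
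\begin{align}
\cF(R_*+sZ)&=\alpha\sum_{j\ge2}(s^j-s)M_j\preceq-\alpha s(1-s)M,\label{eq:convex}\\
\cL(Z)&=\alpha\sum_{j\ge2}(j-1)M_j\succeq\alpha M.\label{eq:LZ}
\end{align}

We claim that $\ker M=\ker Z$. Let $E$ be the range of $Z$. For $v\in E^\perp$,
\eqref{eq:BZ} gives $v^\top M_jv=0$ for all $j\ge1$. Thus $Mv=0$ and
$\E|Z^{1/2}Hv|^2=0$. Since $z$ has full support, for almost every $\omega$ the matrix
$H$ preserves $E^\perp$ and $E$ at every $z$.

Now let $v\in E$ and $Mv=0$. The function $v^\top g$ has gradient $Hv\in E$, so it is
constant along $E^\perp$. It is affine along $E$, because its Hermite components of
degree at least two in $\zeta$ vanish. Hence it is affine on $\R^k$, and nonlinearity
gives $v=0$. This proves the claim. Consequently
\begin{equation}\label{eq:MZ}
\alpha M\succeq cZ\quad\text{for some }c>0 .
\end{equation}

\paragraph{Convergence.}
Suppose $\rho_0\le r<1$. Then $(0,rQ,R_0)$ is ordered. Let $R^+_t$ start from $rQ$,
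and let $s_t$ solve $\dot s=-cs(1-s)$ with $s_0=r$. By \eqref{eq:convex} and
\eqref{eq:MZ}, the path $U_t=R_*+s_tZ$ satisfies $\dot U\succeq\cF(U)$. Also
$U_0\succeq rQ$. Lemma~\ref{lem:order} gives
\[
R_t^-\preceq R_t^+\preceq R_*+s_tZ ,
\]
so $R_t^\pm\to R_*$. Positivity of \eqref{eq:block} implies
$\|R_t-R^-_t\|_{\rm op}\le\|R_t^+-R_t^-\|_{\rm op}$. This proves (a), including
uniformity.

\paragraph{The threshold.}
If $Z\ne0$, then \eqref{eq:LZ} and \eqref{eq:MZ} give $\langle Z,\cL Z\rangle>0$.
Hence $\mu>0$.

Conversely, suppose $\mu>0$ and take $Y$ from Lemma~\ref{lem:perron}. For small
$a>0$, the matrix $D-K(Q-aY)$ is the expected conditional covariance of
$g(y+\zeta)$ given $(y,\omega)$, where now $y\sim\mathcal N(0,Q-aY)$ and
$\zeta\sim\mathcal N(0,aY)$. It equals $a\E[HYH]+o(a)$. Both this covariance and
$\E[HYH]$ are supported on the range of $Y$, since $H$ preserves that range.
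Therefore
\[
\cF(Q-aY)=-a\mu Y+o(a),
\]
with a symmetric remainder supported on the range of $Y$. For small $a$, the right
side is negative semidefinite. Comparison with the constant path $Q-aY$ gives
\begin{equation}\label{eq:gap}
R_*\preceq Q-aY .
\end{equation}
Thus $R_*\ne Q$, which proves (b). \qed

\section{Even losses}\label{app:even}

\paragraph{Proof of Theorem~\ref{thm:even}.}
Variation of constants in \eqref{eq:one} shows that $Q_t,Q'_t$ remain positive
definite. The function
\[
\rho_t=\max_{u,v\ne0}
\frac{u^\top R_tv}{(u^\top Q_tu)^{1/2}(v^\top Q'_tv)^{1/2}}
\]
is locally Lipschitz. At a time of differentiability, its derivative equals that of
the quotient at any maximizing pair. Normalize such a pair by
$u^\top Qu=v^\top Q'v=1$. Then $Rv=\rho Qu$ and $R^\top u=\rho Q'v$. These
identities cancel all terms containing $B$ or $B'$, leaving
\[
\dot\rho=\alpha\,\E[(u^\top g)(v^\top g')]
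-\frac{\alpha\rho}{2}\big(u^\top Du+v^\top D'v\big).
\]
Apply the Hermite correlation bound conditionally on $\omega$, followed by
$ab\le(a^2+b^2)/2$. This yields
\[
\dot\rho\le\frac\alpha2\sum_{j\ge0}(\rho^j-\rho)
\big(u^\top D_ju+v^\top D'_jv\big).
\]
The term $j=0$ vanishes by assumption, and the term $j=1$ is zero. For $j\ge2$ we
have $\rho^j-\rho\le-\rho(1-\rho)$. Hence
\[
\dot\rho\le-\frac\alpha2\big(\nu(\varphi)+\nu(\varphi')\big)\rho(1-\rho).
\]
Comparison with the logistic equation gives \eqref{eq:logit}. The last assertion
follows because $\nu$ is nonnegative and continuous on $\{Q\succ0\}$. \qed

\section{Microscopic perturbations}\label{app:micro}

This appendix proves Theorem~\ref{thm:micro}.

\subsection{The tangent system}

Set $\delta=0$ and $\varphi=\varphi_*$ in \eqref{eq:scaled}. Put $\xi=(P,\tau)$ and
\[
\varphi^\sharp=(P+P^\top,\tau),\qquad
B^\sharp=\partial_\varphi B[\varphi^\sharp],\qquad
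g^\sharp=H\zeta+\partial_\varphi g[\varphi^\sharp].
\]
Then $\bg=(g,g^\sharp)$, and the lower left block of $\bB$ is $B^\sharp$. Taking
difference quotients in \eqref{eq:one} gives $\dot\varphi^\sharp=J\varphi^\sharp$.
Also
\begin{equation}\label{eq:P}
\dot P=-B^\sharp Q-BP-PB+\alpha\E[g^\sharp g^\top].
\end{equation}
Since $\E[\zeta z^\top]=P$, integration by parts gives
\[
\E[H\zeta g^\top]=\E[HPH]+\E\big[(\nabla_z^3\ell:P)\,g^\top\big].
\]
The last term depends only on $P+P^\top$. Thus $\dot P$ equals $\cL(P)$ plus a linear
function of $\varphi^\sharp$. It follows that $\dot\xi=\mathcal A\xi$ for a linear
map $\mathcal A$. On the invariant subspace $\varphi^\sharp=0$ it acts as $\cL$ on
antisymmetric matrices, and on the quotient it acts as $J$. The largest real part of
its eigenvalues is therefore $\beta$.

Next put $T=PQ^{-1}$ and $\Sigma=S-PQ^{-1}P^\top$. The matrix $\Sigma\succeq0$ is the
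Gram matrix of the part of $V$ orthogonal to the rows of $W$. We can write
$\zeta=Tz+\zeta_\perp$, where $\zeta_\perp\sim\mathcal N(0,\Sigma)$ is independent of
$(z,\omega)$. With $\bE=(-T,\ I)$,
\[
\Sigma=\bE\bG\bE^\top,\qquad
\bG\bE^\top=\begin{pmatrix}0\\\Sigma\end{pmatrix},\qquad
\bE\bg=H\zeta_\perp+h,
\]
where $h=HTz+\partial_\varphi g[\varphi^\sharp]-Tg$ is linear in $\xi$. When we
differentiate $\Sigma$, the terms containing $\dot\bE$ vanish by the second
identity. Equation~\eqref{eq:scaled} gives the \emph{tangent system}
\begin{equation}\label{eq:tangent}
\dot\xi=\mathcal A\xi,\qquad \dot\Sigma=\cL(\Sigma)+\alpha\E[hh^\top].
\end{equation}
The squared rescaled distance is
\[
\Delta^2=\tr\Sigma+\tr(PQ^{-1}P^\top)+|\tau|^2,
\]
which is comparable to $\tr\Sigma+|\xi|^2$. On a bounded time interval, $\Delta$
changes by at most a constant factor in either direction. For the lower bound, use
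$\Sigma_t\succeq e^{-tB}\Sigma_0e^{-tB}$ and the invertibility of $e^{t\mathcal A}$.

\subsection{Transfer to SGD}

Lemma~\ref{lem:lln} allows any polynomial failure probability. By the Markov property
and a union bound, we may apply it simultaneously to windows of fixed length
starting at all steps before time $d^p$. With probability tending to one, this has
two consequences.

First, $\varphi_n$ and $\varphi'_n$ remain within $o(1)$ of $\varphi_*$. Apply the
lemma to each run paired with itself, using windows long enough for \eqref{eq:one}
to halve small distances from $\varphi_*$.

Second, consider a window whose initial distance $\delta>0$ is small. Use this
$\delta$ in \eqref{eq:scaled}, so that initially $\Delta=1$. By Lipschitz dependence,
the rescaled statistics $(\xi,\Sigma)$ of SGD follow \eqref{eq:tangent} throughout
the window with error
\begin{equation}\label{eq:error}
O(\delta)+o(1).
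\end{equation}
The $o(1)$ is uniform in the window and in $\delta$. For SGD, $\Sigma$ is computed
with the current $Q$. Rounding window endpoints to whole steps contributes only
$o(1)$.

\subsection{Upper and lower rates}

\paragraph{Part (a).}
For each $\varepsilon'>0$ we have
$\|e^{t\mathcal A}\|\le Ce^{(\beta+\varepsilon')t}$, while
$\|e^{t\cL}\|=e^{\mu t}$. Variation of constants in \eqref{eq:tangent} gives
$\Delta_t\le Ce^{(\Lambda+\varepsilon/4)t}\Delta_0$. Choose $t_1$ so large that this
factor is at most $e^{(\Lambda+\varepsilon/2)t_1}$ at time $t_1$. By
\eqref{eq:error}, for small $r$ and large $d$, each window of length $t_1$ that
starts at distance below $r$ multiplies the distance by at most
$e^{(\Lambda+\varepsilon)t_1}$. Iteration proves (a).

\paragraph{Part (b).}
Choose a positive $\kappa'\in(\kappa-\varepsilon,\kappa)$ that is not the real part
of an eigenvalue of $\mathcal A$. Split $\xi=\xi_++\xi_-$ into the spectral subspaces
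with real parts above and below $\kappa'$. There are Euclidean norms on these
subspaces and $c>0$ such that
\[
\frac{d}{dt}|\xi_+|^2\ge(2\kappa'+c)|\xi_+|^2,\qquad
\frac{d}{dt}|\xi_-|^2\le(2\kappa'-c)|\xi_-|^2 .
\]
Define
\[
\Psi=\langle Y,\Sigma\rangle+|\xi_+|^2-|\xi_-|^2 .
\]
Multiply $Y$ by a large constant so that $\Psi\ge\Delta^2$ whenever
$\tr\Sigma\ge\Delta^2/2$. Since $\cL$ is self-adjoint and $\E[hh^\top]\succeq0$, we
obtain $\dot\Psi\ge2\kappa'\Psi+c'\Delta^2$ for some $c'>0$. Hence
\[
\Psi(1)\ge e^{2\kappa'}\Psi(0)+c''\Delta(0)^2,\qquad c''>0 .
\]

Let $\Psi_j$ denote this functional evaluated on the unscaled difference of the SGD
runs at time $j$. It is homogeneous of degree two in that difference. For small $r$
and large $d$, the last term absorbs the error \eqref{eq:error}. Thus
$\Psi_{j+1}\ge e^{2\kappa'}\Psi_j$ whenever the distance at time $j$ is below $r$.
Transversality gives $\Psi_0\ge\delta_0^2/2$ for large $d$. Since $\Psi_j$ is at most
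a constant times the squared distance, the lower bound follows at integer times. The
bounded change of distance within a window gives it at all steps.

If $D_0=0$, then \eqref{eq:LQ} gives $\cL(Q)\succeq\alpha N\succeq\alpha\nu Q$. In
the irreducible case, take $Y$ from Lemma~\ref{lem:perron}. This proves (b).

\subsection{Leaving the microscopic scale}

\paragraph{Part (c).}
Use part (b) with $\kappa=\mu/2$, choosing $\kappa'$ so that
$1/\kappa'\le2/\mu+\varepsilon$. We must show that the runs leave the microscopic
scale in general position.

We claim that every solution of \eqref{eq:tangent} with $\Delta(0)=1$ and
$\Psi(0)\ge0$ has $\Sigma(1)\succ0$. If $\Sigma(s)\ne0$ for some $s<1$, then
\[
\Sigma(1)\succeq e^{(1-s)\cL}\Sigma(s)\succ0
\]
by Lemma~\ref{lem:perron}. Otherwise $\Sigma$ and $\E[hh^\top]$ vanish on $[0,1)$.
The solution is analytic in time, so they vanish for all $t\ge0$. Then $g^\sharp=Tg$
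almost surely. Substituting into \eqref{eq:P} and using $\alpha D=BQ+QB$ gives
\[
\dot T=TB-BT-B^\sharp,\qquad
\frac{d}{dt}\tr(T^2)=-2\tr(TB^\sharp).
\]
By stability, $\varphi^\sharp$ and $B^\sharp$ are bounded. If $P_s$ and $P_a$ are the
symmetric and antisymmetric parts of $P$, then
\[
\tr(T^2)=\|Q^{-1/2}P_sQ^{-1/2}\|_F^2-\|Q^{-1/2}P_aQ^{-1/2}\|_F^2 ,
\]
and $P_s$ is bounded. Therefore $|P(t)|^2\le C+C\int_0^t|P(s)|\,ds$, so $\xi$ grows
at most linearly. But $\Sigma(0)=0$, $\Delta(0)=1$ and $\Psi(0)\ge0$ force
$\xi_+(0)\ne0$, and $\xi_+$ grows exponentially. This contradiction proves the claim.
By compactness, $\Sigma(1)\succeq cI$ uniformly over these initial states.

Let $j$ be the first integer time at which the SGD distance is at least $r$. By the
proof of (b),
\[
j\le\frac1{\kappa'}\log\frac1{\delta_0}+C,
\]
unless this bound exceeds the time horizon, in which case there is nothing to prove.
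At time $j$ the distance is at most $Cr$, and $\Psi_j>0$. For $r$ small enough, the
claim and \eqref{eq:error} show that at time $j+1$
\[
Q'-R^\top Q^{-1}R\succeq\tfrac12cr^2I .
\]
Hence $\rho$ is bounded away from one, uniformly in $d$.

By \eqref{eq:gap} with $Y\succ0$, the canonical correlation of $R_*$ is also below
one. Choose $r_1<1$ larger than both bounds. Decrease $\varepsilon$, if necessary, so
that the $\varepsilon$-neighborhood of $R_*$ lies strictly inside $\{\rho\le r_1\}$.
By Theorem~\ref{thm:main}(a), there is $t_2$ such that every solution of
\eqref{eq:overlap} starting in $\{\rho\le r_1\}$ is within $\varepsilon/2$ of $R_*$
for all $t\ge t_2$.

Both runs have order parameters $\varphi_*+o(1)$. Apply Lemma~\ref{lem:lln} with
$\delta=1$ on windows of length $2t_2$, starting at times $j+1+it_2$ for
$i=0,1,\dots$. By induction, $\|R_n-R_*\|\le\varepsilon$ from time $j+1+t_2$ to time
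$d^p$. This proves (c). \qed

\section{Valleys and the autoencoder}\label{app:valley}

\paragraph{Proof of Corollary~\ref{cor:valley}.}
At $\alpha=0$, equation~\eqref{eq:one} is $\dot\varphi=-\mathcal G\nabla F$, where
\[
\mathcal G(Y,v)=\big(2(YQ+QY),\,v\big)
\]
is self-adjoint and positive definite for $Q\succ0$. Its Jacobian at $\varphi^0$ is
$-\mathcal G\nabla^2F$, which has negative eigenvalues. The implicit function theorem
gives a stable equilibrium $\varphi_*=\varphi^0+O(\alpha)$. Nonlinearity persists by
continuity.

The stationary equation $BQ+QB=\alpha D$ gives $B=\alpha\widehat B+O(\alpha^2)$.
Substitution in \eqref{eq:L} proves the expansion of $\mu$. For even losses,
\eqref{eq:LQ} gives $\cL(Q)\succeq\alpha\nu Q$, and hence $\mu\ge\alpha\nu$. Divide by
$\alpha$ and let $\alpha\to0$. \qed

\paragraph{Calculations for Section~\ref{sec:auto}.}
Integration by parts and the Gaussian arcsine formula give
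\[
F(Q)=\sum_if(Q_{ii})+\frac2\pi\sum_{i<j}Q_{ij}
\arcsin\frac{Q_{ij}}{\sqrt{(1+Q_{ii})(1+Q_{jj})}},
\]
where
\[
f(u)=-\sqrt{\frac2\pi}\frac{u}{\sqrt{1+u}}+\frac u\pi\arcsin\frac u{1+u}.
\]
The function $-u/\sqrt{1+u}=(1+u)^{-1/2}-(1+u)^{1/2}$ has positive second
derivative. Also
\[
\Big(u\arcsin\frac u{1+u}\Big)''
=\frac{1}{(1+u)\sqrt{1+2u}}\Big(2-\frac u{1+u}-\frac u{1+2u}\Big)>0 .
\]
Thus $f''>0$. Since $f'(0)<0$ and $f(u)\to\infty$, there is a unique minimizer
$q>0$. The off-diagonal sum is nonnegative, and on compact sets it is bounded below
by a positive multiple of $\sum_{i<j}Q_{ij}^2$. Hence $qI$ is the unique global
minimum of $F$, and its Hessian is positive definite.

At $Q=qI$, the $i$-th coordinate of $g$ is
\[
-\sigma(z_i)-z_i\sigma'(z_i)+q\sigma(z_i)\sigma'(z_i).
\]
It is bounded, nonconstant and depends only on $z_i$. No nonzero linear combination
of these functions is affine. Therefore $N\succ0$.

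\end{document}
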